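# A Short Proof of Stability for Opponent Shaping in Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

LookAhead and Stable Opponent Shaping (SOS) are learning rules in which each player anticipates the updates of the others. The main theorem of Letcher et al. (2019) states that both converge locally to stable fixed points in every differentiable game. Its core is the positive stability of $G=(I-\alpha H_o)H$ for small $\alpha>0$, where $H=H_d+H_o$ is the game Hessian, split into diagonal and off-diagonal blocks. We prove this in a few lines by evaluating the identity
$$G^{-1}(I+\alpha H_d)=H^{-1}+\alpha\,G^{-1}H$$
on an eigenvector. The same computation gives the stronger eigenvalue bound that the discrete iteration needs, with an explicit range of learning rates. We also give self-contained proofs of the companion results on limit points and strict saddles.

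## 1 Introduction

**Problem Setting.** When several players run gradient descent on coupled losses, their parameters can spiral away from an equilibrium. LookAhead (Zhang & Lesser, 2010) counters this by responding to the predicted next step of each opponent. LOLA (Foerster et al., 2018) also tries to influence that step, and SOS (Letcher et al., 2019) moves adaptively between the two.

Near a fixed point, LookAhead and SOS are both governed by $G=(I-\alpha H_o)H$. The spectrum of $G$ is awkward to locate. The matrices $H$ and $H_o$ need not commute, $H$ may have purely imaginary eigenvalues, and $G$ need not be positive definite.

**Related Work.** The only earlier argument we know for positive stability of $G$ is that of Letcher et al. (2019, Theorem 2 and Appendix D). They conjugate $G$ by $(I+\alpha H_d)^{1/2}$ and expand the square root in $\alpha$. They then separate unit vectors into two cases, treat the degenerate case through the symmetric and antisymmetric parts of $H$, and finish with a compactness lemma. We keep their weight $I+\alpha H_d$ and their splitting $I-\alpha H_o=(I+\alpha H_d)-\alpha H$.

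Neighbouring algorithms have been analysed spectrally. Mescheder et al. (2017) and Gidel et al. (2019) relate admissible step sizes to the eigenvalues $\lambda$ of the Jacobian, and the latter single out the quantity $\operatorname{Re}(1/\lambda)$ used here. Azizian et al. (2020) treat extragradient, whose linearisation is a polynomial in $H$. Ma et al. (2021) use an eigenvector argument for $(I+\alpha H_o)^{-1}H$, the matrix of an $n$-player version of Competitive Gradient Descent (Schäfer & Anandkumar, 2019). That is a different iteration, of which LookAhead is the first-order truncation (Willi et al., 2022).

**Contribution.** Our one new step is to work with $G^{-1}$. After weighting, it is exactly a positive semi-definite matrix plus $\alpha$ times a matrix close to the identity. The resulting proof, which opens Appendix A, needs no square root, Taylor expansion, case distinction or compactness argument. It also bypasses two gaps in the original argument, described in Section 5.

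The passage from eigenvalues to dynamics uses classical ideas: Ostrowski's contraction argument and Hadamard's invariant cones. We write these out, so that only elementary linear algebra and analysis are assumed.

## 2 Background

### 2.1 Differentiable games

We use the setting of Balduzzi et al. (2018) and Letcher et al. (2019).

**Definition 1.** In a *differentiable game*, player $i\in\{1,\dots,n\}$ controls the block $\theta^i$ of a vector $\theta\in\mathbb R^d$ and has a $C^2$ loss $L^i:\mathbb R^d\to\mathbb R$.

The *simultaneous gradient* is $\xi=(\nabla_1L^1,\dots,\nabla_nL^n)$, and the *Hessian* of the game is its Jacobian $H=\nabla\xi$. Let $H_d$ be the block-diagonal part of $H$ and put $H_o=H-H_d$. The blocks of $H_d$ are ordinary Hessians, so $H_d$ is symmetric.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $v^*$ for the conjugate transpose, and $\rho$ for the spectral radius.

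### 2.2 Stable fixed points

For a real matrix $H$, symmetric or not, $H\succeq0$ means that $u^\top Hu\ge0$ for all real $u$. For complex $w=x+iy$, this gives
$$\operatorname{Re}(w^*Hw)=x^\top Hx+y^\top Hy\ge0 .$$
A matrix is *positive stable* if its spectrum lies in the open right half-plane.

**Definition 2.** A zero $\bar\theta$ of $\xi$ is a *fixed point*. It is *stable* when $H(\bar\theta)$ is invertible and $H(\bar\theta)\succeq0$. It is a *strict saddle* when some eigenvalue of $H(\bar\theta)$ has negative real part.

Invertibility at stable fixed points is also a standing assumption of Letcher et al.

### 2.3 LookAhead and SOS

Let $\alpha>0$ be the learning rate. Put $\xi_0=(I-\alpha H_o)\xi$, and let $\chi$ be the shaping term, with blocks $\chi_i=\sum_{j\ne i}H_{ji}^\top\nabla_jL^i$. Both algorithms iterate
$$F(\theta)=\theta-\alpha\,\xi_p(\theta),\qquad \xi_p=\xi_0-p\,\alpha\chi .$$
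LookAhead takes $p=0$. SOS fixes $a,b\in(0,1)$ and takes $p=\min\{p_1,p_2\}$, where
$$
p_1=\begin{cases}\min\Big\{1,\dfrac{a\|\xi_0\|^2}{\langle\alpha\chi,\xi_0\rangle}\Big\}&\text{if }\langle\alpha\chi,\xi_0\rangle>0,\\ 1&\text{otherwise,}\end{cases}
\qquad
p_2=\begin{cases}\|\xi\|^2&\text{if }\|\xi\|<b,\\ 1&\text{otherwise.}\end{cases}
$$

## 3 Method

### 3.1 Inverting the eigenvalues

The linearisation of $F$ at a fixed point is $I-\alpha G$, so we want $|1-\alpha\lambda|<1$ for each eigenvalue $\lambda$ of $G$. For $\lambda\neq0$,
$$|1-\alpha\lambda|^2=1-2\alpha|\lambda|^2\Big(\operatorname{Re}\frac1\lambda-\frac\alpha2\Big). \tag{1}$$
Inversion thus turns the target disc into the half-plane $\operatorname{Re}(1/\lambda)>\alpha/2$.

### 3.2 Inverting the matrix

The symmetric matrix $P=I+\alpha H_d$ satisfies $P=(I-\alpha H_o)+\alpha H=GH^{-1}+\alpha H$. When $G$ and $H$ are invertible, it follows that
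$$G^{-1}P=H^{-1}+\alpha\,G^{-1}H. \tag{2}$$
At a stable fixed point, $H^{-1}\succeq0$, while $P$ and $G^{-1}H$ both tend to $I$ as $\alpha\to0$. We evaluate (2) on an eigenvector, as in the usual proof of Lyapunov's stability criterion (Horn & Johnson, 1991, Chapter 2).

## 4 Theoretical Results

All statements about SOS hold for every $a,b\in(0,1)$. Complete proofs are in Appendices A and B.

### 4.1 Local convergence to stable fixed points

The first result contains Theorem 2 of Letcher et al.

**Theorem 1.** Suppose that $H=H_d+H_o$ is invertible, $H\succeq0$, and $H_d$ is symmetric. For all sufficiently small $\alpha>0$, every eigenvalue $\lambda$ of $G=(I-\alpha H_o)H$ is nonzero and satisfies
$$\operatorname{Re}(1/\lambda)>\alpha/2 .$$
In particular, $G$ is positive stable and $\rho(I-\alpha G)<1$.

The shaping part of the SOS update is of second order near a fixed point. One argument therefore covers both algorithms, and gives Corollary 3 and Theorem 4 of Letcher et al. It needs only $C^2$ losses, where they assume $C^3$.

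**Corollary 2.** Let $\bar\theta$ be a stable fixed point. For each sufficiently small $\alpha>0$, LookAhead and SOS converge linearly to $\bar\theta$ from every point of some neighbourhood of $\bar\theta$.

### 4.2 Avoiding strict saddles

The next two results are independent of Theorem 1. They correspond to Proposition 5 and Theorem 6 of Letcher et al.

**Proposition 3.** If the iterates of LookAhead or SOS tend to $\bar\theta$, and $\alpha\|H_o(\bar\theta)\|<1$, then $\xi(\bar\theta)=0$.

**Theorem 4.** Let the losses be $C^3$, let $\bar\theta$ be a strict saddle, and let $U$ be any bounded open neighbourhood of $\bar\theta$ on which $\|\xi\|<b$. For all sufficiently small $\alpha>0$, the points whose LookAhead or SOS orbit stays in $U$ and tends to $\bar\theta$ form a set of measure zero.

Here local avoidance refers to orbits that stay in $U$. This is implicit in the original proof, which restricts $F$ to a neighbourhood of $\bar\theta$. Remark B.1 shows that the restriction cannot be removed.

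## 5 Examples and Discussion

Two steps of the original argument need repair. The proof through (2) uses neither.

**Uniformity in the learning rate.** Letcher et al. obtain a threshold on $\alpha$ for each unit vector separately. Their Lemma D.9 then asserts that if $g(\alpha,u)$ is continuous, and positive for small $\alpha>0$ at each $u$ in a compact set, one threshold serves for all $u$. The function $g(\alpha,u)=(\alpha-u)^2$ with $u\in[0,1]$ is a counterexample. In our proof, two matrix norms determine the threshold before any vector is chosen.

**From positive stability to convergence.** Their Corollary D.3 chooses a step size after fixing a positive stable matrix. In LookAhead, the matrix itself depends on the step size, and then positive stability is insufficient.

For example, take $L^1=xy=-L^2$, so that $H_o=H$ and $H^2=-I$. If the prediction step is shortened to $\alpha/4$, the matrix $(I-\frac\alpha4H_o)H$ has eigenvalues $\lambda=\alpha/4\pm i$. It is positive stable for every $\alpha>0$, yet $|1-\alpha\lambda|=1+\alpha^2/4>1$. The margin $\alpha/2$ in Theorem 1 rules this out for LookAhead itself.

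## 6 Conclusion

Local convergence of LookAhead and SOS follows from one identity for the inverse of their common matrix $G$. Each hypothesis has a visible role. Symmetry of $H_d$ makes the quadratic form of $P$ real, semi-definiteness gives $H^{-1}$ the right sign, and invertibility makes the remaining term close to $\alpha I$.

## References

- W. Azizian, I. Mitliagkas, S. Lacoste-Julien and G. Gidel. A Tight and Unified Analysis of Gradient-Based Methods for a Whole Spectrum of Games. *AISTATS*, 2020. arXiv:1906.05945.
- D. Balduzzi, S. Racanière, J. Martens, J. Foerster, K. Tuyls and T. Graepel. The Mechanics of n-Player Differentiable Games. *ICML*, 2018.
- J. Foerster, R. Chen, M. Al-Shedivat, S. Whiteson, P. Abbeel and I. Mordatch. Learning with Opponent-Learning Awareness. *AAMAS*, 2018.
- G. Gidel, R. Askari Hemmat, M. Pezeshki, R. Le Priol, G. Huang, S. Lacoste-Julien and I. Mitliagkas. Negative Momentum for Improved Game Dynamics. *AISTATS*, 2019.
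- R. Horn and C. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.
- A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht. First-order Methods Almost Always Avoid Saddle Points. arXiv preprint, 2017.
- A. Letcher, J. Foerster, D. Balduzzi, T. Rocktäschel and S. Whiteson. Stable Opponent Shaping in Differentiable Games. *ICLR*, 2019. arXiv:1811.08469.
- J. Ma, A. Letcher, F. Schäfer, Y. Shi and A. Anandkumar. Polymatrix Competitive Gradient Descent. arXiv:2111.08565, 2021.
- L. Mescheder, S. Nowozin and A. Geiger. The Numerics of GANs. *NIPS*, 2017.
- J. Ortega and W. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. SIAM, 2000.
- F. Schäfer and A. Anandkumar. Competitive Gradient Descent. *NeurIPS*, 2019.
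- T. Willi, A. Letcher, J. Treutlein and J. Foerster. COLA: Consistent Learning with Opponent-Learning Awareness. *ICML*, 2022.
- C. Zhang and V. Lesser. Multi-Agent Learning with Policy Prediction. *AAAI*, 2010.

# Appendix

## A Convergence Proofs

**Proof of Theorem 1.** Let $P=I+\alpha H_d$. As $\alpha\to0$ we have $P\to I$ and $G\to H$. So for all small $\alpha>0$, the matrix $G$ is invertible and
$$\|P-I\|<\tfrac13,\qquad \|G^{-1}H-I\|<\tfrac13 .$$
Since $P=GH^{-1}+\alpha H$, we have $G^{-1}P=H^{-1}+\alpha G^{-1}H$.

Given an eigenvalue $\lambda$, take a unit vector $v\in\mathbb C^d$ with $v^*G=\lambda v^*$. By symmetry of $P$, the number $v^*Pv$ is real, so it lies in $(\frac23,\frac43)$. Writing $v=Hw$ gives $\operatorname{Re}(v^*H^{-1}v)=\operatorname{Re}(w^*Hw)\ge0$. Hence
$$\operatorname{Re}(1/\lambda)\;v^*Pv=\operatorname{Re}(v^*H^{-1}v)+\alpha\operatorname{Re}(v^*G^{-1}Hv)>\tfrac23\alpha ,$$
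and so $\operatorname{Re}(1/\lambda)>\alpha/2$. This implies $\operatorname{Re}\lambda>0$ and, by (1), $|1-\alpha\lambda|<1$. ∎

**Remark A.1 (Explicit threshold).** We have $G^{-1}H=(I-\alpha H^{-1}H_oH)^{-1}$. By the geometric series, the proof applies whenever
$$3\alpha\|H_d\|<1\qquad\text{and}\qquad4\alpha\|H^{-1}H_oH\|<1 .$$

**Remark A.2 (Unequal learning rates).** Suppose player $i$ uses the rate $\alpha r_i$, with $r_i>0$ fixed, and let $R$ be block diagonal with blocks $r_iI$. Then $G$ is replaced by $R(I-\alpha H_oR)H$. This is similar, via $R^{1/2}$, to $(I-\alpha\tilde H_o)\tilde H$ with $\tilde H=R^{1/2}HR^{1/2}$. Theorem 1 applies to $\tilde H$.

To pass to the dynamics, we use the standard *adapted norm*. If $A$ is a linear map and $r>\rho(A)$, then
$$|z|=\sum_{k\ge0}r^{-k}\|A^kz\|\quad\text{is a norm with}\quad|Az|\le r|z|. \tag{3}$$
The series converges because $\|A^k\|^{1/k}\to\rho(A)$, and the inequality follows by shifting the index. The next proof is Ostrowski's argument (Ortega & Rheinboldt, 2000, 10.1.3).

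**Proof of Corollary 2.** At $\theta=\bar\theta+z$ with $z\to0$, we have $\xi=H(\bar\theta)z+o(\|z\|)$. For both algorithms, $0\le p\le\|\xi\|^2=O(\|z\|^2)$. Since $H_o$ and $\chi$ are continuous,
$$F(\bar\theta+z)-\bar\theta=(I-\alpha G)z+o(\|z\|), \tag{4}$$
with $G$ evaluated at $\bar\theta$.

By Theorem 1 we may choose $\rho(I-\alpha G)<r<s<1$. In the norm (3) for $A=I-\alpha G$, equation (4) gives $|F(\bar\theta+z)-\bar\theta|\le s|z|$ for all small $|z|$. Thus $F$ maps a small ball about $\bar\theta$ into itself, and $|F^k(\theta)-\bar\theta|\le s^k|\theta-\bar\theta|$ on that ball. ∎

## B Non-convergence Proofs

**Proof of Proposition 3.** From $0\le p\le p_1$ we get $p\langle\alpha\chi,\xi_0\rangle\le a\|\xi_0\|^2$. Hence $\langle\xi_p,\xi_0\rangle\ge(1-a)\|\xi_0\|^2$, which is the alignment property for which Letcher et al. designed $p_1$. By Cauchy–Schwarz, the iterates $\theta_k$ satisfy
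$$(1-a)\|\xi_0(\theta_k)\|\le\|\xi_p(\theta_k)\|=\|\theta_{k+1}-\theta_k\|/\alpha\to0 .$$
By continuity, $(I-\alpha H_o(\bar\theta))\xi(\bar\theta)=0$. The matrix here is invertible because $\alpha\|H_o(\bar\theta)\|<1$. ∎

The next proof follows the plan of Lee et al. (2017) and Letcher et al. (2019). Where they cite the Stable Manifold Theorem, Hadamard's cone estimate is enough (compare Katok & Hasselblatt, 1995, Section 6.2).

**Proof of Theorem 4.** *Smoothness.* Since $U$ is bounded, for small $\alpha$ we have $\alpha\|H_o\|\le\frac12$ and $\alpha\|\chi\|\le\frac a2$ on $U$. At any point of $U$ where $\langle\alpha\chi,\xi_0\rangle>0$,
$$\frac{a\|\xi_0\|^2}{\langle\alpha\chi,\xi_0\rangle}\ge2\|\xi_0\|\ge\|\xi\|\ge\|\xi\|^2 .$$
So SOS has $p=\|\xi\|^2$ throughout $U$. For either algorithm, $F$ is therefore $C^1$ on $U$, with $\nabla F=I+O(\alpha)$ uniformly. For small $\alpha$ it is a local diffeomorphism on $U$.

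*Expansion.* Equation (4) holds at every fixed point, so $J=\nabla F(\bar\theta)$ equals $I-\alpha G$. Since $G\to H(\bar\theta)$ as $\alpha\to0$, for small $\alpha$ some eigenvalue of $G$ has negative real part. Then $J$ has an eigenvalue of modulus greater than $1$. Fix such an $\alpha$.

Split $\mathbb R^d=E^s\oplus E^u$ into the $J$-invariant subspaces for eigenvalues of modulus at most $1$ and greater than $1$. Then $E^u\ne0$. Choose $1<\nu<\mu$ with $\mu$ smaller than the modulus of every eigenvalue on $E^u$. Applying (3) to $J|_{E^s}$ and $(J|_{E^u})^{-1}$ gives norms with
$$|Jz_s|\le\nu|z_s|,\qquad|Jz_u|\ge\mu|z_u|\qquad(z_s\in E^s,\ z_u\in E^u).$$
Put $|z|=\max\{|z_s|,|z_u|\}$ and $\delta=(\mu-\nu)/2$. Since $F$ is $C^1$, the map $\theta\mapsto F(\theta)-J\theta$ is $\delta$-Lipschitz on some closed ball $B\subset U$ centred at $\bar\theta$.

For $x,y\in B$, write $z=x-y$ and $z'=F(x)-F(y)$. If $|z_s|\le|z_u|$, then
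$$|z'_s|\le(\nu+\delta)|z_u|=(\mu-\delta)|z_u|\le|z'_u| .$$
So as long as both orbits stay in $B$, the inequality $|z_s|\le|z_u|$ persists and $|z_u|$ grows by a factor of at least $\mu-\delta>1$ per step.

*Measure zero.* Let $Z$ be the closed set of points whose whole orbit stays in $B$. Since $B$ is bounded, two points of $Z$ cannot differ by a nonzero vector of $E^u$. Each translate of $E^u$ thus meets $Z$ at most once, and $Z$ is null by Fubini's theorem.

An orbit that stays in $U$ and tends to $\bar\theta$ eventually enters $Z$, so it starts in $\bigcup_{k\ge0}(F|_U)^{-k}(Z)$. Countably many open sets on which $F$ has a $C^1$ inverse cover $U$. Preimages of null sets under $F|_U$ are therefore null, and so is this union. ∎

**Remark B.1.** Theorem 4 fails if orbits may leave $U$, even for one player, when both algorithms are gradient descent.

In $\mathbb R^2$, let $\alpha_k=1/k$ and $c_k=k(\cos\frac1k,\sin\frac1k)$ for $k\ge1$. Choose closed discs $D_k$ centred at $c_k$, of radius at most $\frac12$, lying in pairwise disjoint sectors with vertex $0$. Take them small enough that $(1+\alpha_k)^{-m}D_k$ misses $D_k$ for all $m\ge1$. Using bump functions, take a smooth loss equal to $-\|\theta\|^2/2$ outside the discs, and to $\|\theta\|^2/(2\alpha_k)$ on a smaller concentric open disc $D_k'\subset D_k$.

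The origin is a strict saddle. For $\alpha=\alpha_k$, we have $F(\theta)=(1+\alpha_k)\theta$ outside the discs and $F=0$ on $D_k'$. Every neighbourhood of the origin contains an open set $(1+\alpha_k)^{-m}D_k'$, and all points of this set reach the origin in $m+1$ steps. This happens for learning rates $\alpha_k$ tending to zero.
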